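\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{Typical kernel size modulo $q$ and torsion of sparse random integer matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study large sparse random integer matrices with independent, identically distributed non-zero entries and a prescribed connectivity profile, whose row and column weight distributions converge together with their finite means. For every fixed modulus $q$, zero divisors allowed, we prove that the growth rate of the kernel is given by maximum weight matchings, and we evaluate it by a finite-dimensional variational formula. The rate has the value known for fields if and only if the entries are almost surely units modulo $q$. We then treat all primes at once. If the entries have a finite logarithmic moment and the profile is non-critical, meaning that the rank problem has a unique dominant saddle point, matchings give every determinantal divisor up to a subexponential factor. This yields the growth rate of the torsion of the cokernel, which vanishes exactly when the entries are $\pm1$. For critical profiles the same description holds apart from a vanishing fraction of the invariant factors.
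\end{abstract}

\maketitle

\section{Introduction}

The kernel of a sparse random matrix is the codebook of a low-density parity-check code, and its size gives the rate of the code. The alphabet may be a finite field or, as in codes for phase modulation~\cite{SF}, the ring $\Z/q\Z$. Read over the integers, the same matrix presents a random abelian group, its cokernel, which determines the kernel sizes for all $q$.

Alamino and Saad~\cite{AS} computed the kernel size for a general connectivity profile by the replica method. They found that it does not depend on the distribution of the non-zero entries. Their spin representation adds symbols modulo $q$, while their calculation uses the absence of zero divisors, and the two are compatible only for prime $q$. Over fields the problem has since been solved. Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien~\cite{CEGHR} proved Lelarge's conjecture~\cite{Lelarge} that the rank is asymptotically the matching number of the Tanner graph, which was computed in~\cite{BLS}. A criterion for exactly full rank followed in~\cite{CGHLMR}. These theorems do not cover rings with zero divisors.

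Much less is known about the cokernel when the average connectivity is bounded. The universality theorems of~\cite{Wood,NW,JLY} need a diverging connectivity, as does Newman's theorem on the absence of torsion for hypergraph incidence matrices~\cite{Newman}. The results for regular graphs~\cite{Meszaros} concern finitely many fixed primes. The difficulty is that the torsion can involve primes exponentially large in the size of the matrix. Simulations of random simplicial complexes show a burst of enormous torsion at the phase transition~\cite{KLNP}, and \L uczak and Peled~\cite{LP} conjectured that these complexes have no torsion away from it.

In this paper we determine the growth rate of the kernel for every fixed $q$ and every profile with finite means. For non-critical profiles, and entries with a finite logarithmic moment, we also determine the growth rate of the whole torsion group. Under these two assumptions, \emph{the greatest common divisor of the minors of any order up to the rank equals the greatest common divisor of their individual terms, up to a subexponential factor}. In particular, in these ensembles a matrix with entries $0,\pm1$ can have exponentially large torsion only at a point of phase coexistence.

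Section~\ref{s:key} introduces the Smith normal form and the ensemble. Section~\ref{s:map} maps the kernel onto a matching problem, which is solved in section~\ref{s:kernel}. The torsion is obtained in section~\ref{s:torsion}, and section~\ref{s:concl} discusses the results. The longer proofs are in the appendices.

\section{Key Concepts}
\label{s:key}

\subsection{Integer Matrices}

An integer $M\times N$ matrix $A$ of rank $r$ can be written as $A=USV$, where $U$ and $V$ are invertible over $\Z$ and $S$ is diagonal. The non-zero entries of $S$ are positive integers $d_1\mid d_2\mid\dots\mid d_r$, called the invariant factors. The determinantal divisor $D_m=d_1\cdots d_m$ is the greatest common divisor of the $m\times m$ minors. The torsion subgroup of the cokernel $\Z^M/A\Z^N$ has order $T(A)=D_r$. Expanding a non-zero $r\times r$ minor gives
\begin{equation}
 T(A)\le\prod_{i,j}\left(1+|A_{ij}|\right).
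 \label{crude}
\end{equation}
The number of solutions of $Ax=0$ in $(\Z/q\Z)^N$ is
\begin{equation}
 \Omega(q)=q^{N-r}\prod_{l=1}^r\gcd(d_l,q).
 \label{omega}
\end{equation}
It is multiplicative over the prime power factors of $q$.

We write $v_p$ for the exponent of a prime $p$ in an integer, $e_j$ for the standard basis vectors, and $x_+=\max(x,0)$. An empty maximum is zero. From now on ``entry'' means non-zero entry. Entries are the edges of the Tanner graph, whose vertices are the rows and the columns.

\subsection{The Ensemble}

For each $N$ we are given realizable row weights $K_1,\dots,K_M$ and column weights $C_1,\dots,C_N$, with $\Lambda=\sum_iK_i=\sum_jC_j$. The support of $A$ is uniformly distributed among all supports with these weights. The entries are independent copies of a non-zero random integer $a$, whose law does not depend on $N$.

Throughout we assume that $M/N\to\lambda\in(0,\infty)$, that the empirical laws of the weights converge to those of random variables $K$ and $C$, and that
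\begin{equation}
 \Lambda/N\to\bar C:=\E C=\lambda\,\E K\in(0,\infty).
 \label{means}
\end{equation}
This includes Zipf profiles of any exponent larger than two. Random profiles are covered by conditioning. We put
\[
 \cK(x)=\E x^K,\qquad \cC(x)=\E x^C,\qquad
 \hat\cK=\cK'/\E K,\qquad \hat\cC=\cC'/\E C .
\]
Limits and error terms $o(N)$ are in probability, and w.h.p.\ means with probability tending to one.

We will often reduce to bounded weights. Call a row \emph{exceptional} if its weight exceeds $\Delta$, if it meets a column of weight above $\Delta$, or if it has an entry of modulus above $\Delta$. The other rows are \emph{ordinary}. By (\ref{means}) the weights are uniformly integrable. Hence, for every $\eta>0$ and $\Delta$ large enough, the exceptional rows w.h.p.\ contain at most $\eta N$ entries. Given these rows, the ordinary rows have a uniformly random support with prescribed weights at most $\Delta$. Their entries are independent copies of $a$ conditioned on $|a|\le\Delta$.

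For bounded weights we use the configuration model, in which the $\Lambda$ sockets of the rows are joined to the $\Lambda$ sockets of the columns by a uniformly random bijection. Two standard facts are needed~\cite{Hofstad}.
\begin{enumerate}
\item The graph is simple with probability bounded away from zero, and is then uniform. Statements holding w.h.p.\ therefore transfer to our ensemble.
\item The empirical law of neighborhoods of any fixed radius converges to that of the alternating Galton--Watson tree. Its root has weight $K$ or $C$, and later generations have offspring generating functions $\hat\cK$ and $\hat\cC$.
\end{enumerate}

\section{Mapping the Kernel onto a Matching Problem}
\label{s:map}

A matching is a set of entries, no two in the same row or column. For $m\le r$, let $\Gamma_m$ be the greatest common divisor of the products of entries over all matchings of size $m$. Up to sign these products are the terms of the $m\times m$ minors, so
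\begin{equation}
 \Gamma_m\mid D_m .
 \label{divides}
\end{equation}
This is the classical assignment bound on minors~\cite{Murota}.

For a prime power $p^k$, give the entry $A_{ij}$ the weight $w_{ij}=(k-v_p(A_{ij}))_+$. Let $W_{p,k}$ be the maximum total weight of a matching. Equations (\ref{omega}) and (\ref{divides}) give
\begin{equation}
 kN-\log_p\Omega(p^k)=\sum_{l\le r}(k-v_p(d_l))_+
 =\max_{0\le m\le r}\,[km-v_p(D_m)]\le W_{p,k}.
 \label{easy}
\end{equation}
For a particular matrix, cancellations can make the inequality far from sharp. For the random matrix they are negligible.

\begin{theorem}
\label{t:match}
For every fixed prime power $p^k$,
\[
 \log_p\Omega(p^k)=kN-W_{p,k}+o(N).
\]
\end{theorem}

The proof, in appendix~\ref{a:replica}, counts $n$-tuples of kernel vectors, as the replica method does. The integer $n$ is then sent to infinity, so no analytic continuation is involved.

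\section{Typical Size of the Kernel}
\label{s:kernel}

Over a field, a coordinate of the kernel is either free or frozen to zero. Modulo $p^k$ it is frozen to some depth $f\in\{0,\dots,k\}$, meaning that it ranges over the multiples of $p^f$. The order parameter is accordingly a law $\mu$ on $\{0,\dots,k\}$.

Let $f\sim\mu$ be independent of $w=(k-v_p(a))_+$. For $1\le t\le k$ put
\begin{equation}
 \alpha_t=\PP(w-f<t),\qquad
 \beta_t=1-\sum_{u=t}^k\PP(w=u)\,\hat\cK(\alpha_{u-t+1}),
 \label{ab}
\end{equation}
and define
\begin{equation}
 \phi_{p,k}=\max_\mu\sum_{t=1}^k
 \Big\{\cC(\beta_t)-\lambda\big[1-\cK(\alpha_t)-(1-\alpha_t)\cK'(\alpha_t)\big]\Big\}.
 \label{phipk}
\end{equation}

\begin{theorem}
\label{t:formula}
We have $W_{p,k}/N\to k-\phi_{p,k}$. Consequently, for every fixed $q=\prod_pp^{k_p}$,
\[
 \frac1N\ln\Omega(q)\to s(q):=\sum_{p\mid q}\phi_{p,k_p}\ln p .
\]
\end{theorem}

The proof is in appendix~\ref{a:saddle}. For $k=1$ and $w\equiv1$, the maximum (\ref{phipk}) reduces to
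\begin{equation}
 \phi=\max_{0\le\alpha\le1}\Phi(\alpha),\qquad
 \Phi(\alpha)=\cC\big(1-\hat\cK(\alpha)\big)
 -\lambda\big[1-\cK(\alpha)-(1-\alpha)\cK'(\alpha)\big].
 \label{phi}
\end{equation}
So the largest matching has size $W_*=(1-\phi)N+o(N)$, as in~\cite{BLS}. The rank $r$ is at most $W_*$ and at least the rank modulo $p$, which is $W_{p,1}+o(N)$. Since $\PP(p\mid a)\to0$ as $p\to\infty$, we recover the rank formula of~\cite{CEGHR},
\begin{equation}
 r/N\to1-\phi .
 \label{rank}
\end{equation}

We can now say exactly when the independence of the entries found in~\cite{AS} persists modulo $q$.

\begin{corollary}
\label{c:units}
If $\PP(p\mid a)=0$ then $\phi_{p,k}=k\phi$, and otherwise $\phi_{p,k}>k\phi$. Hence $s(q)\ge\phi\ln q$, with equality if and only if $a$ is almost surely coprime to $q$.
\end{corollary}

\begin{proof}
In the first case $W_{p,k}=kW_*$. In the second, K\H{o}nig's theorem gives a set of $W_*$ rows and columns, depending only on the support, that covers all entries. By uniform integrability $W_*$ is of order $N$, so a positive fraction of these lines have bounded weight. W.h.p., at least $cN$ of them contain only multiples of $p$, for some $c>0$. The entries of a matching are covered by distinct lines, and so $W_{p,k}\le kW_*-cN$.
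\end{proof}

\section{Size of the Torsion}
\label{s:torsion}

By (\ref{omega}), (\ref{rank}) and Theorem~\ref{t:formula},
\begin{equation}
 \frac1N\sum_{l\le r}\ln\gcd(d_l,q)\to s(q)-\phi\ln q
 \label{fixedq}
\end{equation}
for each fixed $q$. The growth rate of $T(A)$ is therefore at least
\begin{equation}
 \tau=\sup_q\,[s(q)-\phi\ln q]
 =\sum_p\ln p\,\lim_{k\to\infty}(\phi_{p,k}-k\phi).
 \label{tau}
\end{equation}
No statement about fixed moduli can give the reverse inequality, because a single invariant factor may be exponentially large.

The relevant condition concerns the saddle point equations of the rank problem,
\begin{equation}
 \beta=1-\hat\cK(\alpha),\qquad \alpha=1-\hat\cC(\beta).
 \label{saddle}
\end{equation}
A solution in $[0,1]^2$ is \emph{dominant} if $\Phi(\alpha)=\phi$. Appendix~\ref{a:saddle} shows that a dominant solution exists and that the notion is symmetric in rows and columns. We call the profile \emph{non-critical} if there is exactly one, denoted $(\alpha_*,\beta_*)$. This holds whenever $\Phi$ has a unique maximizer.

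\begin{theorem}
\label{t:torsion}
Assume $\E\ln|a|<\infty$.
\begin{enumerate}
\item[(a)] For every profile and every $\epsilon>0$, we have $\max_{m\le r-\epsilon N}\ln(D_m/\Gamma_m)=o(N)$.
\item[(b)] If the profile is non-critical, then
\[
 \max_{m\le r}\,\ln\frac{D_m}{\Gamma_m}=o(N)
 \qquad\text{and}\qquad
 \frac1N\ln T(A)\to\tau .
\]
\end{enumerate}
The constant $\tau$ is finite, and it vanishes if and only if $|a|=1$ almost surely.
\end{theorem}

Part (b) rests on two lemmas. The first is deterministic and uses the linking pairing between the torsion of $A$ and that of its transpose. The row and column lattices are the integer spans of the rows and of the columns.

\begin{lemma}
\label{l:link}
Let $B\ge1$ be an integer. Obtain $A'$ from $A$ by deleting every column $j$ for which $Be_j$ is in the row lattice of $A$, and every row $i$ for which $Be_i$ is in the column lattice of $A$. Then
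\[
 \prod_{l\le r}\frac{d_l}{\gcd(d_l,B^2)}\le T(A').
\]
\end{lemma}

\begin{proof}
With $A=USV$, put $x_l=V^{-1}e_l/d_l$ and $y_l=e_l^{\mathsf T}U^{-1}/d_l$. Then $Ax_l$ and $y_lA$ are integer vectors, and $y_lAx_{l'}=\delta_{ll'}/d_l$.

If column $j$ is deleted, then $Be_j^{\mathsf T}=uA$ for an integer vector $u$. The $j$-th coordinate of $Bx_l$ is then the integer $uAx_l$. Likewise $By_l$ has integer coordinates on the deleted rows. Let $x_l'$ and $y_l'$ be $Bx_l$ and $By_l$ with the deleted coordinates dropped. Only integers have been dropped, so $A'x_l'$ and $y_l'A'$ are integer vectors and
\[
 y_l'A'x_{l'}'\equiv B^2\delta_{ll'}/d_l\pmod 1 .
\]

Map $c\in\Z^r$ to the class of $A'\sum_lc_lx_l'$ in the cokernel of $A'$. This is a homomorphism into the torsion subgroup. If $c$ maps to zero, multiplication by $y_l'$ shows that $B^2c_l/d_l$ is an integer for every $l$. The image therefore has at least $\prod_ld_l/\gcd(d_l,B^2)$ elements.
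\end{proof}

Call the entry $(i,j)$ \emph{$B$-tight} if $Be_j$ is an integer combination of the rows other than $i$. The second lemma provides many such relations with a multiplier $B$ that does not grow with $N$. It is proved in appendix~\ref{a:tight}.

\begin{lemma}
\label{l:tight}
For a non-critical profile and $\epsilon>0$, there is an integer $B\ge1$ such that w.h.p.
\begin{enumerate}
\item[(i)] at least $(\alpha_*-\epsilon)\Lambda$ entries are $B$-tight;
\item[(ii)] for at least $(\hat\cK(\alpha_*)-\epsilon)\Lambda$ entries, all the other entries in the same row are $B$-tight.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:torsion}]
We first show that for fixed $q$, uniformly in $m\le r$,
\begin{equation}
 \sum_{l\le m}\ln\gcd(d_l,q)\le\ln\Gamma_m+o(N).
 \label{partial}
\end{equation}
Let $k=v_p(q)\ge1$ and $h=\min(v_p(d_m),k)$, and set $W_{p,0}=0$. By (\ref{easy}) and Theorem~\ref{t:match}, applied to $p,\dots,p^k$,
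\[
 \sum_{l\le m}\min(v_p(d_l),k)
 =hm-\sum_{l\le r}(h-v_p(d_l))_+
 =hm-W_{p,h}+o(N).
\]
Some matching of size $m$ has total valuation $v_p(\Gamma_m)$, so $W_{p,h}\ge hm-v_p(\Gamma_m)$. Summing over $p\mid q$ with coefficients $\ln p$ gives (\ref{partial}).

By (\ref{crude}), w.h.p.\ $T(A)\le e^{cN}$ for a constant $c$. Thus $\tau$ is finite, and Corollary~\ref{c:units} shows when it vanishes. Since $d_m^{\,r-m}\le T(A)$, every $d_m$ with $m\le r-\epsilon N$ divides the fixed integer $q=\lceil e^{c/\epsilon}\rceil!$. Part (a) follows from (\ref{divides}) and (\ref{partial}).

For (b), apply Lemma~\ref{l:tight} to $A$ and to its transpose, with a common $B$. An entry $(i,j)$ is of \emph{type I} if all other entries of row $i$ are $B$-tight. It is of \emph{type II} if $Be_i$ is an integer combination of the columns other than $j$.

The types are disjoint. For type I there is a rational vector $y$ with $y_i=1$ that is orthogonal to all columns other than $j$. For type II every vector orthogonal to these columns has $y_i=0$. Together the types account for at least
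\[
 \big(\hat\cK(\alpha_*)+\beta_*-2\epsilon\big)\Lambda=(1-2\epsilon)\Lambda
\]
entries, by (\ref{saddle}).

Choose an integer $H$ such that w.h.p.\ at most $\epsilon\Lambda$ entries exceed $H$ in modulus. If $(i,j)$ is of type I, then $BA_{ij}e_j$ is in the row lattice. Apply Lemma~\ref{l:link} with $B\cdot H!$ in place of $B$. Every type II entry is deleted with its row, and every type I entry of modulus at most $H$ is deleted with its column. So $A'$ has at most $3\epsilon\Lambda$ entries. With $q=(B\cdot H!)^2$, inequality (\ref{crude}) gives
\[
 \sum_{l\le r}\ln\frac{d_l}{\gcd(d_l,q)}
 \le3\sqrt\epsilon\,\Lambda+\sum_{i,j}\big(\ln(1+|A_{ij}|)-\epsilon^{-1/2}\big)_+ .
\]
By the law of large numbers, the right side divided by $N$ converges to a constant that tends to zero with $\epsilon$. Combining this with (\ref{divides}) and (\ref{partial}) proves the first assertion of (b). Combining it with (\ref{fixedq}) and (\ref{tau}) proves the second.
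\end{proof}

Criticality is rare. If we keep a random fraction $\sigma$ of the rows of any ensemble, the resulting profile is non-critical for all but countably many $\sigma\in(0,1)$ (appendix~\ref{a:tight}). Two basic families, both considered in~\cite{AS}, can be treated explicitly.

\begin{enumerate}
\item \emph{Regular matrices}, with fixed weights $C<K$. At a solution of (\ref{saddle}),
\[
 \Phi(\alpha)=1-\lambda(1-\alpha^K)-\big[1-\beta^C-C(1-\beta)\beta^{C-1}\big].
\]
The square bracket is the probability of at least two successes in $C$ trials with success probability $1-\beta$. It is at least $(1-\beta)(1-\beta^{C-1})=\alpha^K$. Hence $\Phi(\alpha)\le(1-\lambda)(1-\alpha^K)$, and only $\alpha=0$ is dominant. By transposition, every regular profile with $C\ne K$ is non-critical.

\item \emph{Fixed $K\ge3$ and Poisson columns.} On $(0,1)$, $\Phi'(\alpha)$ has the sign of $K\lambda+\alpha^{1-K}\ln(1-\alpha)$. This function is strictly concave and tends to $-\infty$ at both ends. The only possible maximizers of $\Phi$ are therefore $0$ and its larger zero $\alpha_+$. The difference $\Phi(\alpha_+)-\Phi(0)$ has derivative $\alpha_+^K>0$ with respect to $\lambda$. Thus only one value of $\lambda$ is critical. It is the $K$-XORSAT threshold~\cite{CGHLMR}, about $0.918$ for $K=3$.
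\end{enumerate}

\section{Conclusions}
\label{s:concl}

For profiles with finite means and independent, identically distributed entries, the kernel size modulo any fixed $q$ is governed by weighted matchings. Its growth rate is given by (\ref{phipk}), which has $k$ order parameters for a factor $p^k$ of the modulus. In coding terms, any positive density of non-invertible entries raises the rate above its value over a field.

With a finite logarithmic moment and a non-critical profile, matchings also give all determinantal divisors to exponential order. Primes and prime powers that grow with $N$ then contribute only $e^{o(N)}$ to the torsion. This is a counterpart for sparse matrices, on the exponential scale, of the \L uczak--Peled conjecture. It does not assert that the torsion is trivial.

At critical profiles, such as square regular matrices, Theorem~\ref{t:torsion} leaves the last $o(N)$ invariant factors undetermined, and $\tau$ is only a lower bound. We have not proved that a burst occurs there.

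\appendix

\section{Proof of the Matching Formula for the Kernel}
\label{a:replica}

We prove Theorem~\ref{t:match}. The argument combines pinning~\cite{Montanari,ACGM} with an entropy count of the kind used in~\cite{Bowen,BS}.

Deleting a row changes $\log_p\Omega(p^k)$ and $W=W_{p,k}$ by at most $k$. We may therefore assume bounded weights and work in the configuration model. We condition on the entries $a_e$, which are attached to the row sockets $e$ and have weights $w_e$. Let $q=p^k$ and $R=\Z/q\Z$, and fix $n\ge1$.

An $n$-tuple $X$ of vectors in $R^N$ assigns a label $X_j\in R^n$ to each column. For such a tuple, and for $f\in\{0,\dots,k\}^N$, put
\[
 \pi_X=\frac1\Lambda\sum_jC_j\delta_{X_j},\qquad L(f)=\sum_jC_j(k-f_j).
\]
Call $(f,X)$ \emph{admissible} if $X_j\in(p^{f_j}R)^n$ for all $j$ and the Shannon entropy $\mathcal H$ satisfies
\begin{equation}
 \Lambda\,\mathcal H(\pi_X)\ge nL(f)\ln p-\Lambda .
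 \label{entropy}
\end{equation}

\begin{lemma}
\label{l:pin}
There is $J=J(n,q)$ with the following property. For every subgroup $G\subseteq R^N$ there is an $f$ such that $(f,X)$ is admissible for at least $\frac12(q^{-J}|G|)^n$ tuples $X\in G^n$.
\end{lemma}

\begin{proof}
Let $x$ be uniform in $G$, and draw columns $j_1,j_2,\dots$ independently with probabilities $C_j/\Lambda$. Let $h_t$ be the entropy of $x_{j_{t+1}}$ given $x_{j_1},\dots,x_{j_t}$, averaged over the columns. It lies in $[0,\ln q]$. The difference $h_t-h_{t+1}$ is the average conditional mutual information of two further coordinates. So for some $t<J$ and some choice of $j_1,\dots,j_t$, this average is at most $(\ln q)/J$.

Let $G'$ be the subgroup vanishing at these columns, so that $|G'|\ge q^{-J}|G|$. The conditional law of $x$ is a translate of the uniform law on $G'$. Under that law the mutual information of two coordinates is the logarithm of a subgroup index, so it is zero or at least $\ln2$. Two random coordinates are thus dependent with probability at most $(\log_2q)/J$.

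Define $f$ by letting $p^{f_j}R$ be the projection of $G'$ on column $j$, and take $X$ uniform in $(G')^n$. Each of the $q^n$ values of $\pi_X$ has variance at most $(\log_2q)/J$. Concavity of the entropy gives $\Lambda\mathcal H(\E\pi_X)\ge nL(f)\ln p$. For $J$ large, Chebyshev's inequality and uniform continuity of $\mathcal H$ give (\ref{entropy}) with probability at least $1/2$.
\end{proof}

Given $f$ and the bijection, let $f'_e$ be the value of $f$ at the column joined to $e$. Put
\[
 g_i=\max_{e\in i}(w_e-f'_e)_+,\qquad \chi=\sum_j(k-f_j)-\sum_ig_i .
\]
An edge between $i$ and $j$ has weight at most $f_j+g_i$, so $\chi\le kN-W$. Let $Z$ be the sum of $p^{-n\chi}$ over the admissible pairs $(f,X)$ in which $X$ consists of kernel vectors. By Lemma~\ref{l:pin},
\begin{equation}
 Z\ge\tfrac12q^{-Jn}p^{n\Xi},\qquad \Xi=\log_p\Omega(q)-(kN-W).
 \label{Zlow}
\end{equation}

To bound $\E Z$, we sum over $f$, $f'$, $X$ and the labels $Y_e\in(p^{f'_e}R)^n$ received by the row sockets. There are at most $(k+1)^{N+\Lambda}$ pairs $(f,f')$. Each determines $\chi$, and contributes only if $\sum_e(k-f'_e)=L(f)$. For a fixed pair the remaining factors are as follows.
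\begin{enumerate}
\item There are at most $p^{n\sum_j(k-f_j)}$ choices of $X$.
\item The sum $\sum_{e\in i}a_eY_e$ ranges over a group of order $p^{ng_i}$. So exactly $p^{n[L(f)-\sum_ig_i]}$ choices of $Y$ satisfy all row equations.
\item The probability that the bijection carries $X$ to $Y$ is at most
\[
 \frac{\prod_y(\Lambda\pi_X(y))!}{\Lambda!}
 \le(\Lambda+1)^{q^n}e^{-\Lambda\mathcal H(\pi_X)}
 \le(\Lambda+1)^{q^n}e^{\Lambda}p^{-nL(f)} .
\]
\end{enumerate}
The powers of $p$ cancel against $p^{-n\chi}$, leaving
\[
 \E Z\le(k+1)^{N+\Lambda}e^\Lambda(\Lambda+1)^{q^n}.
\]
With (\ref{Zlow}), Markov's inequality gives $\PP(\Xi\ge\epsilon N)\le\exp[(c-n\epsilon\ln p)N+o(N)]$, where $c$ does not depend on $n$. Taking $n$ large proves $\Xi\le\epsilon N$ w.h.p. The opposite bound is (\ref{easy}). \qed

\section{Saddle Point Equations for the Matching Problem}
\label{a:saddle}

We prove Theorem~\ref{t:formula}. The cavity recursion and its positive temperature version are familiar from~\cite{Aldous,BLS,BGKNT}. Here the edge weights are integers, ties occur, and the correct solution has to be selected.

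\subsection{The Functional}

Let $f,f_l\sim\mu$ and $g,g_l\sim\nu$ be non-negative, let $w_l$ be copies of $w$, and take all variables independent. Define
\[
 \cB(\mu,\nu)=\E\max_{l\le C}(w_l-g_l)_+
 +\lambda\,\E\max_{l\le K}(w_l-f_l)_+-\bar C\,\E(w-f-g)_+ .
\]
Let $\sR\mu$ be the law of $\max_l(w_l-f_l)_+$ when the number of terms has generating function $\hat\cK$. Define $\sC\nu$ in the same way from the $g_l$ and $\hat\cC$.

For laws on $\{0,\dots,k\}$ we have
\[
 (\sR\mu)[0,t)=\hat\cK(\alpha_t),\qquad
 \E(w-f-g)_+=\sum_{t=1}^k(1-\alpha_t)\,\nu[0,t).
\]
When $\nu=\sR\mu$, the number $\beta_t$ in (\ref{ab}) equals $\PP(w-g<t)$. Using $\lambda\cK'=\bar C\hat\cK$, we see that (\ref{phipk}) reads
\[
 k-\phi_{p,k}=b:=\min_\mu\cB(\mu,\sR\mu).
\]
If $\mu'$ has parameters $\alpha'_t$, convexity of $\cK$ gives
\[
 \cB(\mu,\sR\mu)-\cB(\mu',\sR\mu)
 =\lambda\sum_t\big[\cK(\alpha'_t)-\cK(\alpha_t)-(\alpha'_t-\alpha_t)\cK'(\alpha_t)\big]\ge0 .
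\]
Equality forces $\cK'(\alpha'_t)=\cK'(\alpha_t)$ for all $t$, that is, $\sR\mu'=\sR\mu$. Symmetrically, $\cB(\sC\nu,\nu')\le\cB(\sC\nu,\nu)$.

Take a minimizer $\mu$ and put $\nu=\sR\mu$, $\mu'=\sC\nu$. Then
\[
 b\le\cB(\mu',\sR\mu')\le\cB(\mu',\nu)\le\cB(\mu,\nu)=b,
\]
so $\sR\mu'=\nu$. Thus $b$ is also the minimum of $\cB$ over the solutions on $\{0,\dots,k\}$ of
\begin{equation}
 \nu=\sR\mu,\qquad\mu=\sC\nu .
 \label{rde}
\end{equation}
This description is symmetric in rows and columns. For $k=1$ and $w\equiv1$, equations (\ref{rde}) are (\ref{saddle}), and the minimizing solutions are the dominant ones.

It remains to show $W/N\to b$. The maximum (\ref{phipk}) is continuous in $\lambda$ and in the law of $w$, and under uniform convergence of $\cK$, $\cK'$ and $\cC$. After deleting exceptional rows and passing to subsequences, we may assume that all row and column weights are at most $\Delta$.

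\subsection{Upper Bound}

Take a solution of (\ref{rde}) with $\cB(\mu,\nu)=b$. On the limiting tree consider messages obeying
\[
 h_{u\to v}=\max_{u'\in\partial u\setminus v}(w_{uu'}-h_{u'\to u})_+ ,
\]
where $\partial u$ is the set of neighbors of $u$. By (\ref{rde}) and Kolmogorov's extension theorem, the messages directed towards a root vertex or root edge can be constructed so that those entering any ball are independent, given the ball. They have law $\mu$ when sent by a column and $\nu$ when sent by a row.

Let $m_1\ge m_2$ be the two largest members of the list consisting of two zeros and the numbers $w_{uv}-h_{v\to u}$, $v\in\partial u$. Put $c_u=(m_1+m_2)/2$. For an edge $uv$ we have $2c_u\ge w_{uv}-h_{v\to u}+h_{u\to v}$. Adding the same inequality at $v$ gives
\begin{equation}
 c_u+c_v\ge w_{uv}.
 \label{cover}
\end{equation}
Moreover,
\[
 c_u=m_1-\frac12\sum_{v\in\partial u}(w_{uv}-h_{v\to u}-h_{u\to v})_+ .
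\]
Averaging and using (\ref{rde}) gives $\E c_{\rm column}+\lambda\,\E c_{\rm row}=b$.

Let $c_u^t$ be the conditional mean of $c_u$ given the weighted ball of radius $t$ about $u$. It is the same function of this ball whether the tree is rooted at $u$ or at an edge of $u$. By martingale convergence and (\ref{cover}), $\E(w_{uv}-c_u^t-c_v^t)_+\to0$ on the root edge as $t\to\infty$.

Evaluate the same functions on the finite graph, with value zero where the ball is not a tree. They are non-negative, so
\[
 W\le\sum_uc_u^t+\sum_{uv}(w_{uv}-c_u^t-c_v^t)_+ .
\]
Local convergence, followed by $t\to\infty$, gives $W\le bN+o(N)$.

\subsection{Lower Bound}

For $\theta>0$ consider the recursion
\[
 h_{u\to v}=\frac1\theta\ln\Big[1+\sum_{u'\in\partial u\setminus v}e^{\theta(w_{uu'}-h_{u'\to u})}\Big].
\]
On non-negative messages it contracts the supremum norm by the factor $\Delta e^{\theta k}/(1+\Delta e^{\theta k})$. On both the finite graph and the tree it therefore has a unique solution, which is a uniform limit of local functions.

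Define $h_u$ by the same formula with the sum over all of $\partial u$. For an edge $e=uv$ put
\[
 h_e=\frac1\theta\ln\big[1+e^{\theta(w_e-h_{u\to v}-h_{v\to u})}\big],\qquad
 x_e=1-e^{-\theta h_e}.
\]
Then $h_u=h_{u\to v}+h_e$ and $x_e=e^{\theta(w_e-h_{v\to u}-h_u)}$. It follows that
\[
 \sum_{e\ni u}x_e=1-e^{-\theta h_u}\le1,\qquad
 w_e=h_u+h_v-h_e+\theta^{-1}\ln x_e .
\]
So $x$ is a fractional matching. In a bipartite graph it is a convex combination of matchings, and hence
\[
 W\ge\sum_ew_ex_e\ge\sum_uh_u-\sum_eh_e-\frac{M+N+\Lambda}{\theta}.
\]
Each logarithmic sum is within $\theta^{-1}\ln(1+\Delta)$ of the corresponding maximum. By local convergence,
\[
 W/N\ge\cB(\mu_\theta,\sR\mu_\theta)-O(1/\theta)-o(1),
\]
where $\mu_\theta$ is the law of a column message on the tree. Replacing that message by its minimum with $k$ does not change the right side.

It remains to show $\cB(\mu,\sR\mu)\ge b$ for every law $\mu$ on the interval $[0,k]$. For $z\in[0,1)$ replace every $f$ by $\lfloor f+z\rfloor$, and call the new law $\mu^z$. Since the weights are integers, each $g=\max_l(w_l-f_l)_+$ becomes $\lceil g-z\rceil$, and each $h=\max_l(w_l-g_l)_+$ becomes $\lfloor h+z\rfloor$. Both are unchanged on average over uniform $z$.

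The integer $\lfloor f+z\rfloor+\lceil g-z\rceil$ has mean $f+g$ and differs from it by less than one. The function $(w-\cdot)_+$ is affine between consecutive integers, so the last term of $\cB$ is also unchanged on average. Therefore
\[
 \cB(\mu,\sR\mu)=\int_0^1\cB(\mu^z,\sR\mu^z)\,dz\ge b .
\]
Letting $\theta\to\infty$ completes the proof. \qed

\section{Proof of the Existence of Tight Entries}
\label{a:tight}

\subsection{Deleting Rows}

Keep a uniformly random set of $\lfloor\sigma M\rfloor$ rows. Given the deleted rows, the result again belongs to our ensemble, with $\lambda$ replaced by $\sigma\lambda$ and $\cC(x)$ by $\cC(1-\sigma+\sigma x)$. By (\ref{rank}), its rank divided by $N$ tends to $\rho(\sigma)=1-\max_\alpha\Phi_\sigma(\alpha)$, where
\[
 \Phi_\sigma(\alpha)=\cC\big(1-\sigma\hat\cK(\alpha)\big)
 -\sigma\lambda\big[1-\cK(\alpha)-(1-\alpha)\cK'(\alpha)\big].
\]
The derivative $\partial_\sigma\Phi_\sigma(\alpha)$ is jointly continuous. At a solution of the saddle point equations of the thinned profile, it equals $-\lambda[1-\cK(\alpha)]$.

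The function $\rho$ is concave, because the expected rank increments of rows added in random order do not increase. At a point of differentiability in $(0,1)$, every dominant solution must satisfy $\rho'(\sigma)=\lambda[1-\cK(\alpha)]$. Since $\cK$ is strictly increasing, that solution is unique. This proves the claim about countably many $\sigma$ in section~\ref{s:torsion}.

Now suppose the original profile is non-critical, and let $\alpha_\sigma$ be dominant at $\sigma$. As $\sigma\uparrow1$, every limit point of $\alpha_\sigma$ is a dominant solution, so $\alpha_\sigma\to\alpha_*$. From
\[
 \Phi_\sigma(\alpha_*)-\Phi_1(\alpha_*)\le\rho(1)-\rho(\sigma)
 \le\Phi_\sigma(\alpha_\sigma)-\Phi_1(\alpha_\sigma)
\]
we obtain the left derivative
\begin{equation}
 \rho'(1)=\lambda[1-\cK(\alpha_*)].
 \label{slope}
\end{equation}

\subsection{Proof of Lemma~\ref{l:tight}}

Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on the limiting profile. By (\ref{slope}), choose $\delta\in(0,1/4)$ with
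\[
 \rho(1-\delta)-\rho(1-2\delta)\le\delta\lambda[1-\cK(\alpha_*)+\eta].
\]
Choose $\Delta$ so that the exceptional rows w.h.p.\ contain at most $\eta\delta M$ entries, and condition on these rows.

List the $M_0$ ordinary rows in random order as $u_1,u_2,\dots$, and let $L_t$ be the lattice generated by the first $t$. Step $t$ adds $u_{t+1}$. We consider the steps in
\[
 I=\{t:(1-2\delta)M_0\le t<(1-\delta)M_0\}.
\]
The rank of $L_t$ is $N\rho(t/M_0)+O(\eta\delta N)+o(N)$. So w.h.p.\ the new row is in the rational span of $L_t$ for at least $[\cK(\alpha_*)-O(\eta)]\,|I|$ steps in $I$.

\emph{Most dependent rows have bounded order.} The covolume of $L_t$ in its span is at least one, since its square is a positive integer. An independent row multiplies it by at most $\|u_{t+1}\|\le\Delta^2$. A dependent row divides it by the order of $u_{t+1}$ in $\Z^N/L_t$. The product of all these orders is therefore at most $\Delta^{2M}$.

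Consequently, all but $\eta|I|$ of the orders are bounded by an integer independent of $N$. Let $B_0$ be the factorial of that integer. Then w.h.p.
\begin{equation}
 \#\{t\in I:B_0u_{t+1}\in L_t\}\ge[\cK(\alpha_*)-O(\eta)]\,|I| .
 \label{orders}
\end{equation}

\emph{From rows to coordinates.} Put $B=B_0(\Delta!)^3$. Call column $j$ \emph{$t$-short} if $Be_j\in L_t$; it then remains short at all later times. Call step $t$ \emph{defective} if $B_0u_{t+1}\in L_t$ but the row meets a column that is not $t$-short. We claim that only $o(N)$ steps in $I$ are defective.

Work in the configuration model. Each step picks a remaining row, joins its sockets to uniformly random free column sockets, and draws its entries. W.h.p., for all $t\in I$, the weight distribution of the remaining rows and its mean are within $O(\eta)$ of those of $K$. We consider only times at which this holds. The number of free sockets is then of order $N$.

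Fix $\zeta>0$, and suppose that the probability of a defect at step $t$, given the past, is at least $\zeta$. Then there are $1\le l\le\kappa\le\Delta$ for which the following event has probability at least $\zeta/\Delta^2$: the row has weight $\kappa$, it satisfies $B_0u_{t+1}\in L_t$, and its $l$-th column is not short.

By averaging, we can fix the entries and the other $\kappa-1$ sockets so that the event occurs for a set $F$ of choices of the $l$-th socket comprising at least a fraction $\zeta/(2\Delta^2)$ of the free sockets. None of the columns of $F$ is short. If $a_l$ is the fixed $l$-th entry, subtracting two of the relations gives
\begin{equation}
 B_0a_l(e_j-e_{j'})\in L_t\qquad\text{for all columns $j,j'$ of $F$.}
 \label{class}
\end{equation}

With conditional probability at least some $c_1>0$, independent of $N$, the row actually drawn has weight $\kappa$, has all its sockets in $F$, and has all its entries equal to one value $a_0$. In that case (\ref{class}) gives
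\[
 B_0a_la_0\kappa\,e_j\in L_{t+1}\qquad\text{for every column $j$ of $F$.}
\]
The multiplier divides $B$, so at least $c_2N$ new columns become short, for a constant $c_2>0$. This can happen at most $1/c_2$ times.

The expected number of steps with conditional defect probability at least $\zeta$ is thus at most $1/(c_1c_2)$. The expected number of defects is at most $\zeta M+1/(c_1c_2)$. As $\zeta$ is arbitrary, the claim follows.

\emph{Counting tight entries.} By (\ref{orders}) and the claim, w.h.p.\ at least $[\cK(\alpha_*)-O(\eta)]\,|I|$ steps in $I$ add a row that meets only short columns. Let $\gamma_t$ be the fraction of free sockets that belong to $t$-short columns. The conditional probability of such a step is $\cK(\gamma_t)+O(\eta)$. By Azuma's inequality, w.h.p.\ some $t\in I$ satisfies
\[
 \cK(\gamma_t)\ge\cK(\alpha_*)-O(\eta).
\]
Since $\cK$ is continuous and strictly increasing, $\gamma_t\ge\alpha_*-\eta'$, where $\eta'\to0$ with $\eta$.

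Among the entries of the rows remaining at time $t$, a fraction $\gamma_t$ lie in $t$-short columns. Given the past, the remaining sockets are joined by a uniform bijection. So for a fraction $\hat\cK(\gamma_t)+O(\eta)$ of these entries, all the other entries of the row lie in $t$-short columns. This holds w.h.p.\ simultaneously for all $t\in I$, by the bounded differences inequality for random bijections. An entry of a remaining row that lies in a $t$-short column is $B$-tight, because $L_t$ is generated by other rows.

All these statements transfer to the uniform ensemble. Tightness depends only on $A$, and given $A$ the remaining rows are a uniform sample of the ordinary rows, of size proportional to $N$. By Hoeffding's inequality for sampling without replacement, the proportions in (i) and (ii) among the remaining rows and among all ordinary rows differ by $o(1)$, uniformly in $t\in I$. The exceptional rows contain a fraction $O(\eta)$ of the entries. Taking $\eta$ small enough proves the lemma. \qed

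\end{document}
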